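\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}

\title{Metric generalized multiple depot traveling salesmen problem - T-comb relaxations and worst-case analysis of LP rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized multiple depot traveling salesmen problem (GMDTSP), salesmen based at distinct depots must together visit a target from every cluster. Sundar and Rathinam bound its optimum by a linear program, and they round the fractional solution to choose the targets. We ask what this approach guarantees when the costs are metric, the clusters have at most $\rho$ targets and the number of depots is arbitrary. With the inequalities they state, the integrality gap is $2$ already for $\rho=1$. We show that T-comb inequalities with a single tooth of unrestricted size bring the gap below $1.891\rho$. A new family with nested teeth brings it to at most $(1+1/\sqrt2)\rho$, and this ratio is attained in polynomial time. For the Euclidean plane and every fixed $\rho\ge2$, we characterize the best polynomial-time ratio, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. It is the integrality gap $\Gamma_\rho$ of the cluster constraints together with all inequalities that are valid regardless of the clusters, and LP rounding attains it up to any $\varepsilon>0$. The constant $\Gamma_\rho$ lies between $4\rho/3$ and $(1+1/\sqrt2)\rho$; its exact value remains open.
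\end{abstract}

\section{Introduction}
The generalized multiple depot traveling salesmen problem (GMDTSP) models a fleet with several bases in which every task can be performed at any one of several sites. An instance consists of a set $D$ of depots, a set $T$ of targets partitioned into \emph{clusters} $C_1,\dots,C_m$, and travel costs $c$ on $V:=T\cup D$. We seek the cheapest collection of cycles, each through its own depot, that visits every cluster. With singleton clusters this is the multiple depot traveling salesmen problem (MDTSP), and with one depot it is the generalized traveling salesman problem (GTSP). Throughout, $c$ is a metric, every cluster has at most $\rho$ targets, and the number of depots is part of the input.

\citet{SR} studied the GMDTSP polytope and built a branch-and-cut algorithm on it. Two of their families of inequalities deal specifically with the depots: the path elimination constraints and the T-comb inequalities. Their upper bounds come from an LP rounding heuristic with two steps:
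\begin{enumerate}
\item keep the targets of largest fractional value in each cluster;
\item route the targets that were kept, as an MDTSP.
\end{enumerate}
We ask which of the depot inequalities improve the worst-case behaviour of this scheme, and whether any efficient algorithm can do better than it. The answers are as follows.
\begin{enumerate}
\item The inequalities stated by \citet{SR} leave an integrality gap of $2$, even with singleton clusters and two depots on a line (Proposition~\ref{prop:two}). Their T-combs have many teeth of two vertices each. In contrast, T-combs with \emph{one} tooth of arbitrary size, which can be separated by minimum cuts, give a gap below $1.891\rho$. T-combs with \emph{nested} teeth give a gap of at most $(1+1/\sqrt2)\rho<1.708\rho$ (Proposition~\ref{prop:main}), and a polynomial-time algorithm with this ratio (Corollary~\ref{cor:alg}).
\item In the Euclidean plane, let $\Gamma_\rho$ be the integrality gap of the cluster constraints together with all inequalities that are valid regardless of the clusters. For fixed $\rho\ge2$ and $\varepsilon>0$, LP rounding achieves the ratio $\Gamma_\rho+\varepsilon$ in polynomial time (Proposition~\ref{prop:plane}). Under the Unique Games Conjecture (UGC), the ratio $\Gamma_\rho-\varepsilon$ is NP-hard to achieve (Proposition~\ref{prop:hard}).
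\end{enumerate}
To our knowledge, no linear relaxation of the metric MDTSP with arbitrarily many depots was known to have a gap below $2$, and no ratio below $2\rho$ was known for the metric GMDTSP with $\rho\ge 2$.

\subsection{Related work:}
The GTSP polytope was studied by \citet{FST}, and the MDTSP polytope by \citet{BM}, who introduced T-combs. For one depot, \citet{Wolsey} bounded the gap of the sub-tour relaxation by $3/2$, and \citet{Slavik} obtained the ratio $3\rho/2$ for the GTSP by rounding at the threshold $1/\rho$.

For the MDTSP, \citet{DKM} showed that the sub-tour relaxation has gap $2$, and took this as evidence against LP-based methods. \citet{ZLX} recently gave a $(1+1/\sqrt2)$-approximation algorithm, and \citet{DLPV} obtained $3/2$ for graphic metrics. The analysis of \citet{ZLX} uses the partition of the vertices by the optimal tours, and they point out that their ratio is not relative to their LP. Threshold rounding needs such a relative bound. We use their algorithm and their way of balancing its cost terms. Our contribution to this part is to replace the optimal tours by the edge-connectivity classes of a fractional solution, and to show that T-combs control the number of these classes.

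\citet{SS} proved inapproximability results for the GTSP in the plane, including the case of bounded clusters. \citet{KMTV} converted LP gaps into UGC-hardness for covering problems with a linear objective. Our hardness result is in that spirit, but the objective is a routing cost. It builds on the hypergraphs of \citet{KR} and \citet{DGKR}. A proof of the UGC has been announced \citep{UG}; we keep it as an explicit hypothesis.

Sec.~\ref{sec:form} fixes the notation. Sec.~\ref{sec:poly} examines the depot inequalities, and Sec.~\ref{sec:sep} shows how to enforce them in polynomial time. LP rounding is analysed for general metrics in Sec.~\ref{sec:metric} and for the plane in Sec.~\ref{sec:plane}.

\section{Problem Formulation}\label{sec:form}
Let $n=|V|$. Distinct vertices may be at distance zero. A \emph{routing} is a set of vertex-disjoint cycles, each containing exactly one depot; a cycle with one target uses an edge twice. For $S\subseteq T$, let $\tau(S)$ be the least cost of a routing that visits $S$. By shortcutting, $\tau(S)$ is also the least cost of covering $S$ by closed walks that each pass through a depot. In particular, $\tau$ is monotone. The optimum $\OPT$ is the least value of $\tau(S)$ over the sets $S$ that meet every cluster.

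A routing is encoded by its edge multiplicities $x$ and the indicator vector $y$ of its targets. Let $P_0$ be the convex hull of these pairs $(x,y)$, whether or not they visit every cluster. We write $\gamma(S)$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, $x(A:B)$ for the total value of the edges between $A$ and $B$, and $c(x)=\sum_ec_ex_e$. The basic relaxation minimizes $c(x)$ subject to $x\ge0$, $0\le y\le1$ and
\begin{align}
x(\delta(i))&=2y_i &&\forall i\in T,\label{eq:deg}\\
\textstyle\sum_{i\in C_h}y_i&\ge1 &&\forall h\in\{1,\dots,m\},\label{eq:cluster}\\
x(\delta(S))&\ge2y_i &&\forall S\subseteq T,\ i\in S.\label{eq:sec}
\end{align}
The \emph{integrality gap} of a relaxation is the supremum, over instances, of $\OPT$ divided by the value of the relaxation.

\subsection{LP rounding:}
A \emph{rounding} of $y$ is a set $U\subseteq T$ that meets every cluster and has $y_v\ge1/\rho$ for all $v\in U$. By \eqref{eq:cluster}, choosing a target of largest value in each cluster gives a rounding. The rule of \citet{SR} keeps the targets of value at least $1/2$, and a largest one in any cluster that has none; this also gives a rounding. Our bounds hold for every rounding.

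\section{Polyhedral analysis}\label{sec:poly}
We first consider the inequalities that \citet{SR} add to \eqref{eq:deg}--\eqref{eq:sec}. With singleton clusters we have $y\equiv1$. The inequalities are then the ordinary comb inequalities with handle and teeth inside $T$, together with
\begin{align}
x(D':\{j\})+3x_{jl}+x(\{l\}:D\setminus D')&\le4,\label{eq:p1}\\
x(D':\{j\})+x(\{l\}:D\setminus D')+1&\le x(\delta(S)),\label{eq:p2}\\
x(\gamma(H))+\textstyle\sum_{i=1}^tx_{v_id_i}&\le|H|+t-1.\label{eq:small}
\end{align}
In the path elimination constraints \eqref{eq:p1} and \eqref{eq:p2}, $D'\subset D$, the targets $j,l$ are distinct, and $\{j,l\}\subsetneq S\subseteq T$. In the T-comb inequality \eqref{eq:small}, the teeth $\{v_i,d_i\}$ are disjoint, $d_i\in D$, and $\{v_1,\dots,v_t\}\subsetneq H\subseteq T$.

\begin{proposition}\label{prop:two}
With all these inequalities, the integrality gap is at least $2$, even for singleton clusters and two depots on a line.
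\end{proposition}
\begin{proof}
Place the depots at $0$ and $N+1$, and two targets at each of $1,\dots,N$, where $N\ge2$. A feasible routing crosses each unit interval an even number of times and misses at most one of them. Hence $\OPT\ge2N$.

Let $x$ be the average of the $2^N$ Hamiltonian paths that run monotonically from one depot to the other. Then $c(x)=N+1$. Each path extends to a Hamiltonian cycle by an edge between the depots, so it satisfies \eqref{eq:deg}, \eqref{eq:sec} and the comb inequalities. Every target $j$ has $x(D:\{j\})\le1/2$, which gives \eqref{eq:p1} and \eqref{eq:p2}. Finally, put $H'=H\setminus\{v_1,\dots,v_t\}$. The left side of \eqref{eq:small} is at most $x(\gamma(H'))+\sum_ix(\delta(v_i))$, and by \eqref{eq:deg} and \eqref{eq:sec} this is at most $(|H|-t-1)+2t$.
\end{proof}

The last step shows that \eqref{eq:small}, in this form, is implied by the basic relaxation. Since depots have no degree equations, it is not equivalent to the cut form of the T-comb inequality, which we now generalize.

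\subsection{Nested T-comb inequalities:}
A \emph{nested T-comb} with $t\ge0$ teeth consists of
\begin{enumerate}
\item[i.] a handle $H\subseteq T$,
\item[ii.] a partition $V_0,\dots,V_t$ of $V$, with a marked target $u_j\in H\cap V_j$ for each $j$,
\item[iii.] a tree on the nodes $0,\dots,t$, rooted at $0$.
\end{enumerate}
For $i\ge1$, the tooth $\mathcal T_i$ is the union of the parts $V_j$ over the subtree rooted at $i$. Thus the cuts $\delta(\mathcal T_i)$ correspond to the edges of the tree. The associated inequality is
\begin{equation}\label{eq:nested}
x(\delta(H))+\sum_{i=1}^tx(\delta(\mathcal T_i))\ \ge\ 2\sum_{j=0}^ty_{u_j}.
\end{equation}
For $t=0$ this is \eqref{eq:sec}. For disjoint teeth and $y\equiv1$ it is a T-comb inequality in cut form.

\begin{proposition}\label{prop:valid}
The inequality \eqref{eq:nested} is valid for $P_0$, and hence for the GMDTSP.
\end{proposition}
\begin{proof}
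Consider a cycle of a routing that visits $s\ge1$ marked targets. It contains a depot, so it crosses $\delta(H)$ at least twice. The nodes of these targets span a subtree with at least $s-1$ edges, and the cycle crosses each of the corresponding cuts at least twice. It therefore contributes at least $2s$ to the left side. Summing over the cycles gives \eqref{eq:nested}.
\end{proof}

In a routing, at most $x(\delta(H))/2$ cycles meet a set $H\subseteq T$. We now show that T-combs enforce a fractional version of this fact. Let $x\ge0$, let $U$ be a rounding of $y$, and put $\hat x=\rho x$. Let $\lambda(u,v)$ be the value of a minimum $u$--$v$ cut under the capacities $\hat x$.

Fix $a>0$. For $\theta\in[0,1)$, call $u$ and $v$ equivalent if $u=v$ or $\lambda(u,v)>a\theta$. This is an equivalence relation on $V$, because $\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}$. We call its classes the \emph{$\theta$-classes} and define
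\[
g_a(W)=\int_0^1(\text{number of $\theta$-classes that meet }W)\,d\theta .
\]

\begin{lemma}\label{lem:count}
Let $H\subseteq T$ and suppose that $W=H\cap U$ is nonempty.
\begin{enumerate}
\item If $(x,y)$ satisfies all inequalities \eqref{eq:nested}, then $g_2(W)\le\frac12\hat x(\delta(H))$.
\item If $(x,y)$ satisfies those with $t\le1$, then $g_{4/3}(W)\le\hat x(\delta(H))$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Gomory--Hu theorem \citep[Sec.~15.4]{Schrijver}, there are a tree on $W$ and a partition of $V$ with one vertex of $W$ in each part, such that for every tree edge $ww'$ the parts on one side of it form a minimum $w$--$w'$ cut. Contract the tree edges of value at least $a$ and merge the corresponding parts. We obtain parts $V_0,\dots,V_t$, each meeting $W$, and a tree whose edges have cut values $\lambda_1,\dots,\lambda_t<a$. Mark one vertex of $W$ in each part, and put $\epsilon_i=1-\lambda_i/a>0$.

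The ends of a tree edge of value greater than $a\theta$ are equivalent. So at most $1+|\{i:\lambda_i\le a\theta\}|$ of the $\theta$-classes meet $W$, and
\begin{equation}\label{eq:gh}
g_a(W)\le1+\textstyle\sum_i\epsilon_i .
\end{equation}

1. Here $a=2$. Multiplying \eqref{eq:nested} by $\rho$ gives $\hat x(\delta(H))+\sum_i\lambda_i\ge2(t+1)$. That is, $\hat x(\delta(H))\ge2(1+\sum_i\epsilon_i)$, and \eqref{eq:gh} gives the claim.

2. Here $a=4/3$, so $\frac34\lambda_i=1-\epsilon_i$. If $t=0$, the claim follows from $\hat x(\delta(H))\ge2$. Let $t\ge1$. For a node $j$, let $d_j$ be its degree and let $e_j$ be the sum of $\epsilon_i$ over its incident tree edges. Put
\[
H_j=H\cap V_j,\qquad f_j=\tfrac34\hat x(H_j:V\setminus H),\qquad s_j=f_j+d_j-e_j-2 .
\]
An edge that leaves $H_j$ either leaves $H$ or lies in the cut of a tree edge at $j$. Hence $\hat x(\delta(H_j))\ge2$ gives $f_j+d_j-e_j\ge3/2$, that is,
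\begin{equation}\label{eq:node}
s_j\ge-1/2 .
\end{equation}
For a tree edge $i$ with ends $j$ and $j'$, apply \eqref{eq:nested} with the handle $H_j\cup H_{j'}$ and the cut of $i$ as the only tooth. In the same way we get $f_j+f_{j'}+(d_j+d_{j'}-1)-(e_j+e_{j'}-\epsilon_i)\ge3$, that is,
\begin{equation}\label{eq:edge}
s_j+s_{j'}\ge-\epsilon_i .
\end{equation}

Root the tree, and let every node that has children select one of them. This partitions the nodes into $p$ paths, each ending in a leaf. On each path, add half of \eqref{eq:edge} for every edge and half of \eqref{eq:node} for both ends, which may coincide. This yields $\sum_js_j\ge-\frac12\sum_i\epsilon_i-\frac p2$. Since $\sum_js_j=\sum_jf_j-2-2\sum_i\epsilon_i$, we obtain
\[
\textstyle\sum_jf_j+\frac p2\ \ge\ 2+\frac32\sum_i\epsilon_i .
\]
By \eqref{eq:node}, every leaf has $f_j\ge1/2$, so $p/2\le\sum_jf_j$. Therefore
$\frac32\hat x(\delta(H))=2\sum_jf_j\ge\frac32(1+\sum_i\epsilon_i)$, and \eqref{eq:gh} completes the proof.
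\end{proof}

\section{Separation algorithms}\label{sec:sep}
\subsection{T-combs with one tooth:}
Once the marked targets $u_0$ and $u_1$ are fixed, the handle and the tooth can be chosen independently. The best handle is a minimum cut between $\{u_0,u_1\}$ and $D$. The best tooth is a minimum cut between $u_0$ and $u_1$. So these inequalities can be separated exactly with $O(|T|^2)$ maximum flow computations.

\subsection{Nested T-combs:}
We enforce the whole family through the usual depot-indexed formulation. Introduce vectors $x^d,y^d\ge0$ for $d\in D$, and require
\begin{equation}\label{eq:ext}
x=\sum_{d}x^d,\qquad y=\sum_{d}y^d,\qquad x^d(\delta(S))\ge2y^d_v\quad\forall d\in D,\ S\subseteq V\setminus\{d\},\ v\in S\cap T.
\end{equation}
Every routing satisfies \eqref{eq:ext}, with $(x^d,y^d)$ describing the cycle at $d$. The constraints can be separated by minimum cuts, so we can optimize over them in polynomial time.

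\begin{lemma}\label{lem:ext}
The constraints \eqref{eq:ext} imply all inequalities \eqref{eq:nested}.
\end{lemma}
\begin{proof}
Fix $d$ and re-root the tree at the node $j_0$ with $d\in V_{j_0}$. For $j\ne j_0$, the cut of the edge from $j$ to its parent separates $u_j$ from $d$, so its $x^d$-value is at least $2y^d_{u_j}$. Also $x^d(\delta(H))\ge2y^d_{u_{j_0}}$. Hence $(x^d,y^d)$ satisfies \eqref{eq:nested}, and we sum over $d$.
\end{proof}

\section{LP rounding for metric costs}\label{sec:metric}
We route a rounding $U$ by the algorithm of \citet{ZLX}, which we describe in a form suited to our analysis. It has a parameter $\beta\in(0,1]$ and does not use $x$.

\subsection{The routing algorithm:}
Initially the depots together form the \emph{root} component, and each vertex of $U$ forms an \emph{active} component. Every $v\in U\cup D$ has a radius $r_v(s)$ at time $s$, with $r_v(0)=0$. The radius grows at speed $1$ while $v$ is in an active component, and at speed $\beta$ while $v$ is in the root component.

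When $r_u(s)+r_v(s)=c_{uv}$ for $u$ and $v$ in different components, we add the edge $uv$ to a forest $F$ and merge the two components. Ties are processed one at a time, and a component that merges with the root becomes part of the root. The process stops when no active component remains. We then add a minimum-cost perfect matching $M$ on the odd-degree vertices of $F$. Every component of $F+M$ is Eulerian and contains a depot. Shortcutting gives a routing of $U$ of cost at most $c(F)+c(M)$.

Let $\ell(v)$ be the time at which $v$ joins the root, so that $\ell=0$ on $D$. Let $W_s=\{v\in U:\ell(v)>s\}$, and let $s_e$ be the time at which $e\in F$ is added. If $e$ joins two active components, put $\Delta_e=0$. If $e$ joins an active component to a vertex $v$ of the root, put $\Delta_e=s_e-\ell(v)$. In both cases, an edge $e=uv$ of $F$ satisfies
\begin{equation}\label{eq:ce}
c_e=2s_e-(1-\beta)\Delta_e\le2\min\{\ell(u),\ell(v)\}+(1+\beta)\Delta_e .
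\end{equation}
With $A=\sum_{e\in F}s_e$ and $\Delta=\sum_{e\in F}\Delta_e$, we have
\begin{equation}\label{eq:F}
c(F)=2A-(1-\beta)\Delta .
\end{equation}
Each edge of $F$ reduces the number of active components by one. Hence $A$ is the integral of this number over time.

\subsection{Comparison with a fractional solution:}
Suppose that $(x,y)$ satisfies one of the hypotheses of Lemma~\ref{lem:count}. Put $(a,\kappa)=(2,1)$ in the first case and $(a,\kappa)=(4/3,2)$ in the second. Then every $H\subseteq T$ that meets $U$ satisfies
\begin{equation}\label{eq:hyp}
\hat x(\delta(H))\ge2\qquad\text{and}\qquad\hat x(\delta(H))\ge\tfrac2\kappa\,g_a(H\cap U).
\end{equation}
Let $L=\int_0^\infty g_a(W_s)\,ds$. Our lower bound is a moat packing, as in \citet{JP}.

\begin{lemma}\label{lem:moat}
$c(\hat x)\ge2A+2\beta L/\kappa$.
\end{lemma}
\begin{proof}
The \emph{moat} of a component at time $s>0$ is the set of all $p\in V$ with $c_{pv}<r_v(s)$ for some $v$ in the component. Vertices in different components satisfy $r_u(s)+r_v(s)\le c_{uv}$, so the moats at any one time are disjoint. Let each moat load every edge that leaves it, at a rate equal to the speed of its component. We claim that the total load of an edge $pq$ is at most $c_{pq}$.

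The load is zero unless an end enters a moat. Suppose that $p$ enters one no later than $q$, through the ball around $u$. Let $s'$ be the infimum of the times at which $p$ and $q$ share a moat, or the final time if they never do. There is no load after $s'$. If $q$ is in no moat before $s'$, then $r_u(s')\le c_{qu}$, and the load is $r_u(s')-c_{pu}\le c_{pq}$. Otherwise $q$ first enters a moat before $s'$, through the ball around some $v$, and $u$ and $v$ are in different components until $s'$. The load is then
\[
r_u(s')-c_{pu}+r_v(s')-c_{qv}\le c_{uv}-c_{pu}-c_{qv}\le c_{pq}.
\]
This proves the claim.

At a time $s$ between two events, each active moat meets $U$ and contains no depot. The complement $Z_s$ of the root moat satisfies $Z_s\subseteq T$ and $Z_s\cap U=W_s$. Weight the loads by $\hat x$ and apply \eqref{eq:hyp}. The active moats contribute at least $2A$. The root moat contributes $\beta\int\hat x(\delta(Z_s))\,ds\ge2\beta L/\kappa$.
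\end{proof}

With several depots, $\hat x$ can have arbitrarily small cuts, so the argument of \citet{Wolsey} does not bound $c(M)$. We repair the small cuts with forest edges, as \citet{AKS} do for the path version of the traveling salesman problem.

\begin{lemma}\label{lem:parity}
$c(M)\le c(\hat x)/a+2L+(1+\beta)\Delta$.
\end{lemma}
\begin{proof}
Let $J_\theta$ be a maximal subset of $F$ that is a forest after the $\theta$-classes are contracted. Root each tree of this contracted forest, and assign each edge to its child class. Every class receives at most one edge, and that edge has an end in the class. By \eqref{eq:ce},
\[
c(J_\theta)\le2\sum_{K}\max_{v\in K\cap U}\ell(v)+(1+\beta)\Delta,
\]
where $K$ runs over the $\theta$-classes and an empty maximum is zero. The sum equals the integral over $s$ of the number of $\theta$-classes that meet $W_s$. Hence $\int_0^1c(J_\theta)\,d\theta\le2L+(1+\beta)\Delta$.

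Put $z=\hat x/a+\int_0^1\chi^{J_\theta}d\theta$, where $\chi$ denotes an incidence vector. Let $O$ be the set of odd-degree vertices of $F$. By \citet{EJ}, if $z(\delta(S))\ge1$ whenever $|S\cap O|$ is odd, then some edge set with odd-degree set $O$ costs at most $c(z)$. The triangle inequality then gives $c(M)\le c(z)$, which is the lemma.

So let $|S\cap O|$ be odd. Then $F$ has an edge in $\delta(S)$. Put $\sigma=\hat x(\delta(S))/a$; we may assume that $\sigma<1$. For $\theta\in[\sigma,1)$, the set $S$ is a union of $\theta$-classes, so by maximality $J_\theta$ also has an edge in $\delta(S)$. Thus $z(\delta(S))\ge\sigma+(1-\sigma)=1$.
\end{proof}

\begin{proposition}\label{prop:main}
Let the costs be metric and let every cluster have at most $\rho$ targets. Let $(x,y)\ge0$ satisfy \eqref{eq:cluster}, and let $U$ be a rounding of $y$.
\begin{enumerate}
\item If $(x,y)$ satisfies all inequalities \eqref{eq:nested}, then $\OPT\le\tau(U)\le(1+1/\sqrt2)\,\rho\,c(x)$.
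\item If $(x,y)$ satisfies those with $t\le1$, then $\OPT\le\tau(U)\le\frac{11+\sqrt{17}}8\,\rho\,c(x)$.
\end{enumerate}
The routing algorithm meets these bounds with $\beta=\sqrt2-1$ and $\beta=(\sqrt{17}-3)/2$, respectively.
\end{proposition}
\begin{proof}
In both cases $\kappa(1-\beta)=\beta(1+\beta)$. Since $F$ itself has odd-degree set $O$, we have $c(M)\le c(F)$. Give this bound weight $\beta$ and Lemma~\ref{lem:parity} weight $1-\beta$. Using \eqref{eq:F} and then Lemma~\ref{lem:moat}, we get
\begin{align*}
c(F)+c(M)&\le(1+\beta)\bigl(2A-(1-\beta)\Delta\bigr)+(1-\beta)\bigl(c(\hat x)/a+2L+(1+\beta)\Delta\bigr)\\
&=(1+\beta)\bigl(2A+2\beta L/\kappa\bigr)+(1-\beta)\,c(\hat x)/a\\
&\le\bigl(1+\beta+(1-\beta)/a\bigr)\,\rho\,c(x).
\end{align*}
The factor is $\frac32+\frac\beta2=1+\frac1{\sqrt2}$ in the first case, and $\frac74+\frac\beta4=\frac{11+\sqrt{17}}8<1.891$ in the second.
\end{proof}

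\begin{corollary}\label{cor:alg}
The metric GMDTSP with any number of depots and clusters of at most $\rho$ targets has a polynomial-time $(1+1/\sqrt2)\rho$-approximation algorithm.
\end{corollary}
\begin{proof}
Minimize $c(x)$ subject to \eqref{eq:cluster} and \eqref{eq:ext}, and apply Lemma~\ref{lem:ext} and Proposition~\ref{prop:main}.
\end{proof}

For comparison, the active moats alone give $c(F)+c(M)\le4A\le2\rho\,c(x)$ for the basic relaxation. So the gap in Proposition~\ref{prop:two} is exactly $2$.

\section{LP rounding in the Euclidean plane}\label{sec:plane}
In this section the vertices are rational points of the plane, with Euclidean costs, and $\rho\ge2$ is fixed. The inequalities \eqref{eq:nested} do not refer to the clusters. The strongest relaxation that such inequalities can give is
\[
R=\{(x,y)\in P_0:\ y\text{ satisfies \eqref{eq:cluster}}\}.
\]
Let $\Gamma_\rho$ be its integrality gap over instances in the plane with clusters of at most $\rho$ targets.

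We first express $\Gamma_\rho$ without clusters. A \emph{$\rho$-sample} is an MDTSP instance in the plane, with target set $U$ and $\tau(U)>0$, together with a random set $S\subseteq U$ such that $\Pr[u\in S]\ge1/\rho$ for all $u\in U$. We will use copies of such an instance, each with its own depots. We call the copies \emph{far apart} if the distance between any two exceeds the cost of routing all of them separately. An optimal routing then uses no edge between different copies.

\begin{lemma}\label{lem:sample}
$\Gamma_\rho$ is the supremum of $\tau(U)/\Ex\,\tau(S)$ over all $\rho$-samples. Moreover, $\tau(U)\le\Gamma_\rho\,c(x)$ for every $(x,y)\in R$ and every rounding $U$ of $y$.
\end{lemma}
\begin{proof}
Call the supremum $\Gamma'$. A point $(x,y)\in R$ is the mean of a random routing. The set $S$ of its targets in $U$ satisfies $\Pr[u\in S]=y_u\ge1/\rho$ and $\Ex\,\tau(S)\le c(x)$. Hence $\OPT\le\tau(U)\le\Gamma'c(x)$, and $\Gamma_\rho\le\Gamma'$.

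Conversely, take $N$ far apart copies of a $\rho$-sample, and regard the points of $U$ as locations. For every $u\in U$ and every choice of $\rho$ copies, create a cluster with one new target at location $u$ in each chosen copy. Visiting, in every copy, all targets at the locations in $S$ gives a point of $R$ of cost at most $N\,\Ex\,\tau(S)$. A feasible routing misses each location in at most $\rho-1$ copies, so $\OPT\ge(N-\rho|U|)\tau(U)$. Letting $N\to\infty$ gives $\Gamma_\rho\ge\Gamma'$.
\end{proof}

\begin{corollary}\label{cor:range}
For $\rho\ge2$, we have $4\rho/3\le\Gamma_\rho\le(1+1/\sqrt2)\rho$.
\end{corollary}
\begin{proof}
The upper bound follows from Propositions~\ref{prop:valid} and~\ref{prop:main}. The lower bound comes from the classical three-path example, which \citet{Tamir} used for cost allocation. Let $N=d^2+1$ for a large integer $d$, and let $U=\{(i,jd):1\le i\le N,\ 1\le j\le3\}$, with one depot at $(1,d)$. \citet{Hougardy} shows that a shortest tour through $U$ has length $(4+o(1))N$. Any two rows can be routed at cost $(2+o(1))N$. Let $S$ be each pair of rows with probability $1/(2\rho)$, and empty otherwise. This is a $\rho$-sample with $\Ex\,\tau(S)\le(3+o(1))N/\rho$.
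\end{proof}

\subsection{Attaining the ratio $\Gamma_\rho$:}
We find a cheap point of $R$ by means of the random dissection of \citet{Arora}. As in \citet{Talwar}, we view it as an embedding into graphs of small treewidth. For a graph $G$ with edge lengths whose vertex set contains $V$, let $\tau_G(S)$ be the least length of closed walks in $G$ that cover $S$ and each pass through a depot.

\begin{lemma}\label{lem:portal}
Let $0<\varepsilon\le1$ and $B\ge\eta>0$. In time polynomial in the input size, $1/\varepsilon$ and $B/\eta$, one can construct a list of graphs $G$, with tree decompositions of width $O(\varepsilon^{-1}\log(2nB/\eta))$, such that:
\begin{enumerate}
\item $\tau(S)\le\tau_G(S)$ for all $G$ and $S$;
\item if $\tau(S)\le B$, then $\tau_G(S)\le(1+\varepsilon)\tau(S)+5n\eta$ for some $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Group the points by the components of the relation $c_{uv}\le B$. A routing of cost at most $B$ has no edge between groups. Let $I$ be least with $2^I\eta\ge nB$, and choose $\xi\in\{0,\dots,2^I-1\}^2$ uniformly. Each value of $\xi$ will give one graph.

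Enclose each group in a half-open square of side $2^{I+1}\eta$, whose lower left corner is the coordinatewise minimum of the group minus $\eta\xi$. Divide it recursively into four, so that squares of level $i\ge0$ have side $2^i\eta$. Give every square its own $4\nu$ equally spaced boundary points, called portals, where $\nu=\lceil4(I+1)/\varepsilon\rceil$. For each square of positive level, form a clique on its portals and those of its children. For each square of level $0$, join its centre to its portals and to the points of $V$ in it. Edge lengths are Euclidean, rounded up to rationals with error at most $\eta/(2I+5)$. The dissection gives a tree decomposition of width below $20\nu$, and the first property is clear.

Let $u$ and $v$ be in one group. If they share a square of level $0$, connect them through its centre. Otherwise, let $j$ be the highest level at which they lie in different squares. For each $i\le j$, take the portal of the level-$i$ square of $u$ nearest to the point where the segment $uv$ leaves that square. Do the same from $v$. These portals and the two centres form a $u$--$v$ path with at most $2I+5$ edges. The exit points occur in order along the segment, and one of level $i$ is moved by at most $2^i\eta/(2\nu)$. So in either case the path has length at most
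\[
c_{uv}+4\eta+\sum_{i\text{ separates }u,v}2\cdot2^i\eta/\nu .
\]
A level $i\le I$ separates $u$ and $v$ with probability at most $2(c_{uv}+\eta)/(2^i\eta)$. Hence the expected length is at most $(1+\varepsilon)c_{uv}+5\eta$. A routing has at most $n$ edges, and the second property follows.
\end{proof}

\begin{lemma}\label{lem:dp}
Given $G$, a tree decomposition of width $w$, and rational penalties $\pi_v\ge0$, one can minimize $\tau_G(S)+\sum_{v\in T\setminus S}\pi_v$ over $S\subseteq T$, and find the walks, in time $2^{O(w)}$ times a polynomial.
\end{lemma}
\begin{proof}
Add a root vertex to every bag, and join it to each depot by a free edge that is not counted in degrees. We seek a set of used vertices containing the root, and multiplicities in $\{0,1,2\}$ on the edges between them, such that all degrees are even and the used vertices are connected.

Run a dynamic program over a nice tree decomposition. A table entry is indexed by the used vertices of the bag and the parities of their degrees. It holds the partitions of these vertices induced by partial solutions, with their costs. A used vertex can be forgotten only if its degree is even and its block contains another vertex. An unused target pays its penalty when it is forgotten.

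These transitions are compositions of the operations union, insert, shift, glue, project and join on weighted partitions in \citet{BCKN}. Their Theorem~3.7 reduces a family of weighted partitions of an $r$-set to at most $2^r$ members, in time linear in its size times $2^{O(r)}$, while preserving the cheapest connected completion for every complementary partition. By their Lemma~3.6, the operations above respect this reduction. Reducing each of the $2^{O(w)}$ entries after every step gives the stated time.
\end{proof}

\begin{proposition}\label{prop:plane}
For fixed $\rho\ge2$ and $\varepsilon>0$, the GMDTSP in the Euclidean plane, with any number of depots and clusters of at most $\rho$ targets, has a polynomial-time $(\Gamma_\rho+\varepsilon)$-approximation algorithm.
\end{proposition}
\begin{proof}
Assume $\varepsilon\le1/6$; it suffices to obtain the ratio $\Gamma_\rho+O(\rho\varepsilon)$. If $\Lambda_0$ is the largest distance from a cluster to $D$, then $2\Lambda_0\le\OPT\le2m\Lambda_0$. The case $\Lambda_0=0$ is trivial. Otherwise choose a rational $\Lambda\in[\Lambda_0,2\Lambda_0]$, and apply Lemma~\ref{lem:portal} with $\eta=\varepsilon\Lambda/n$ and $B=8\rho m\Lambda$. The widths are $O(\log n)$.

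For each graph $G$, solve the following linear program over the sets $S$ with $\tau_G(S)<\infty$:
\[
\min\Bigl\{\sum_Sp_S\tau_G(S):\ p\ge0,\ \sum_Sp_S=1,\ \sum_Sp_S|S\cap C_h|\ge1\ \ \forall h\Bigr\}.
\]
Its dual has $m+1$ variables, and Lemma~\ref{lem:dp} solves the dual separation problem. So the ellipsoid method finds an optimal $p$ of polynomial support in polynomial time \citep{GLS}. By Lemma~\ref{lem:portal}, the least value over all $G$ is at most $(1+6\varepsilon)\OPT$, and the corresponding $p$ gives a point $(x,y)\in R$ of at most this cost.

Let $U$ be a rounding of $y$. By Lemma~\ref{lem:sample} and Corollary~\ref{cor:range}, $\tau(U)\le\Gamma_\rho(1+6\varepsilon)\OPT\le B$. Route $U$ optimally in every $G$, using Lemma~\ref{lem:dp} with large penalties on $U$, and shortcut the best result. Its cost is at most $(1+\varepsilon)\tau(U)+5\varepsilon\,\OPT$.
\end{proof}

\subsection{A matching hardness result:}
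A \emph{$q$-biased hypergraph} has blocks $b$, with positive rational weights $\omega_b$ that sum to $1$ and with label sets $X_b$. Its vertices are the pairs $(b,Y)$ with $Y\subseteq X_b$, and $(b,Y)$ has weight $\omega_b(1-q)^{|Y|}q^{|X_b\setminus Y|}$. A vertex set is \emph{independent} if it contains no hyperedge. The next lemma states the completeness and soundness of the reductions in \citet[Sec.~4]{KR}, for $s=\rho$, and in \citet[Sec.~4]{DGKR}, for $s=\rho-1$.

\begin{lemma}\label{lem:pcp}
Let either $s=\rho\ge2$, assuming the UGC, or $s=\rho-1\ge2$. For every $\zeta\in(0,1/2)$ there is a rational $q\in(1/s,1/s+\zeta)$ for which the following cases are NP-hard to distinguish, for $q$-biased hypergraphs with label sets of bounded size and hyperedges of size at most $\rho$.
\begin{enumerate}
\item[] \emph{Yes:} there are a set $\mathcal B$ of blocks of weight at least $1-\zeta$, and labels $a_b\in X_b$, such that $\{(b,Y):b\in\mathcal B,\ a_b\in Y\}$ is independent.
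\item[] \emph{No:} every independent set has weight at most $\zeta$.
\end{enumerate}
\end{lemma}

Our reduction uses this hypergraph once for each target of a sample. The different uses are coupled so that their small vertex covers overlap according to the distribution of $S$.

\begin{proposition}\label{prop:hard}
Fix $\rho\ge2$ and $\varepsilon>0$, and consider the GMDTSP in the Euclidean plane with any number of depots and clusters of at most $\rho$ targets. Under the UGC, it is NP-hard to approximate within $\Gamma_\rho-\varepsilon$. Without the UGC, for $\rho\ge3$, it is NP-hard to approximate within $\Gamma_{\rho-1}-\varepsilon$.
\end{proposition}
\begin{proof}
Let $s$ be as in Lemma~\ref{lem:pcp}. By Lemma~\ref{lem:sample}, we can fix an $s$-sample $(U,S)$, with rational probabilities, such that $\tau(U)/\Ex\,\tau(S)>\Gamma_s-\varepsilon$. Take a small rational $\zeta$ and the corresponding $q$. Replace $S$ by $U$ with probability $2\zeta$; each $u$ is then present with probability at least $1/s+\zeta$. Now delete elements independently, so that each is present with probability exactly $q$. Let $\mu$ be the resulting distribution on subsets of $U$. Its expected routing cost is at most $\Ex\,\tau(S)+2\zeta\tau(U)$.

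\emph{Construction.} Given a $q$-biased hypergraph, consider the pairs $w=(b,\psi)$, where $b$ is a block and $\psi$ maps $X_b$ into the support of $\mu$. Give $w$ the weight $\omega_w=\omega_b\prod_{i\in X_b}\mu(\psi(i))$. These weights sum to $1$. For every $w$, take a copy of the sample instance scaled by $\omega_w$, and place the copies far apart. For $u\in U$, define
\[
\phi_u(b,\psi)=\bigl(b,\{i\in X_b:u\notin\psi(i)\}\bigr).
\]
The preimages of a hypergraph vertex under $\phi_u$ have total weight equal to the weight of that vertex. For every $u\in U$, every hyperedge $\{z_1,\dots,z_r\}$ and every choice of $w_j\in\phi_u^{-1}(z_j)$ for $j=1,\dots,r$, create a cluster with one new target at location $u$ in each of the copies $w_1,\dots,w_r$. Since $|U|$ and the sizes $|X_b|$ are bounded, the construction takes polynomial time.

\emph{Yes case.} In the copy $(b,\psi)$, visit all targets at the locations in $\psi(a_b)$ if $b\in\mathcal B$, and all targets otherwise. Consider a cluster created for $u$. Some vertex $z_j=\phi_u(b,\psi)$ of its hyperedge lies outside the independent set, where $w_j=(b,\psi)$. Then $b\notin\mathcal B$ or $u\in\psi(a_b)$, so the cluster is visited. Within a block, $\psi(a_b)$ has distribution $\mu$. Hence $\OPT\le\Ex\,\tau(S)+3\zeta\tau(U)$.

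\emph{No case.} Take an optimal routing, and let $Z_u$ be the set of copies in which it visits no target at location $u$. If $\phi_u(Z_u)$ contained a hyperedge, choosing its preimages in $Z_u$ would give an unvisited cluster. So $\phi_u(Z_u)$ is independent, and $Z_u$ has weight at most $\zeta$. Thus all locations are visited in copies of total weight at least $1-|U|\zeta$, and $\OPT\ge(1-|U|\zeta)\tau(U)$.

For small $\zeta$, the ratio of the two bounds exceeds $\Gamma_s-\varepsilon$.
\end{proof}

Coincident targets are not essential here, since moving every point by at most $\eta$ changes $\OPT$ by at most $2n\eta$. In summary, if the UGC holds and $\mathrm P\ne\mathrm{NP}$, then $\Gamma_\rho$ is the infimum of the ratios achievable in polynomial time in the plane.

\section{Conclusion}
For the metric GMDTSP, the worst-case strength of the depot inequalities comes from T-combs with large teeth. One tooth already takes the integrality gap below $2\rho$, and nested teeth take it to at most $(1+1/\sqrt2)\rho$. In the plane, for fixed $\rho\ge2$ and assuming the UGC and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm has a better constant ratio than rounding the targets first and routing them afterwards, up to an arbitrarily small $\varepsilon$.

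We do not claim that the constants in Proposition~\ref{prop:main} are tight, and we have not determined the numerical value of $\Gamma_\rho$. It also remains to find which nested T-combs define facets, and to test the one-tooth inequalities in a branch-and-cut code.

\end{document}
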